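Claude

*Autonomous unpublished manuscript*

UDC 519.6

# SHARP CONVERGENCE RADII OF A TWO-STEP GAUSS-NEWTON METHOD FOR ZERO AND NEAR-CRITICAL RESIDUALS

**Резюме.** Розглянуто двокроковий метод Гаусса-Ньютона для задач, у яких матриця Якобі має повний ранг у розв'язку і задовольняє умову Ліпшиця в кулі початкових наближень. Для цього класу знайдено точний радіус збіжності при $\kappa=0$ та $5/7\le\kappa<1$, де $\kappa$ є нормованою нев'язкою. Для решти значень $\kappa<1$ отримано двосторонні оцінки.

**Abstract.** We study a two-step Gauss-Newton method when the Jacobian has full rank at the solution and is $L$-Lipschitz on the ball of initial points. No second derivative is assumed. Let $\alpha$ and $\beta$ be the norms of the residual and of the pseudo-inverse of the Jacobian at the solution, and let $\kappa=\alpha\beta^2L$. For zero residual, the largest convergence radius valid for this class is $\big(1-(3+2\sqrt5)^{-1/2}\big)/(\beta L)\approx0.634/(\beta L)$, while the earlier estimate in terms of $\beta L$ is below $0.4/(\beta L)$. The largest radius is positive exactly when $\kappa<1$. We find it exactly for $5/7\le\kappa<1$ as well, and within a factor $4/3$ for the remaining $\kappa$.

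*Key words.* Least squares problem, two-step Gauss-Newton method, King-Werner method, optimal radius of convergence, nonzero residual.

## 1. Introduction

This paper concerns the nonlinear least squares problem

$$\min f(x):=\tfrac12F(x)^TF(x),\tag{1}$$

where $F:D\subseteq\mathbb R^n\to\mathbb R^m$, $m\ge n$, is continuously differentiable. With $J^\dagger=(J^TJ)^{-1}J^T$, the Gauss-Newton method for (1) reads

$$x_{k+1}=x_k-F'(x_k)^\dagger F(x_k),\quad k=0,1,2,\dots\tag{2}$$

Let $x_*$ be a solution and $L$ a Lipschitz constant of $F'$. Put $\alpha=\|F(x_*)\|$, $\beta=\|F'(x_*)^\dagger\|$ and $\kappa=\alpha\beta^2L$. The method (2) converges locally if $\kappa<1$ [6, Theorem 10.2.1]. Its convergence ball was studied in [5, 7]. The radius given in [7, Theorem 18] is $2(1-\sqrt2\kappa)/(3\beta L)$, and it is optimal for $\kappa=0$.

Our subject is the two-step method of Bartish, Chypurko and Shakhno [4],

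$$\begin{cases}x_{k+1}=x_k-F'(z_k)^\dagger F(x_k),\qquad z_k=(x_k+y_k)/2,\\ y_{k+1}=x_{k+1}-F'(z_k)^\dagger F(x_{k+1}),\qquad k=0,1,2,\dots\end{cases}\tag{3}$$

For $m=n$ it goes back to Bartish [3], King [9] and Werner [11]. Iakymchuk, Shakhno and Yarmola [8, Theorem 1] proved its local convergence under Lipschitz conditions with averages on both $F'$ and $F''$. As shown in Section 4, their radius satisfies

$$\beta Lr<\tfrac25\,(1-\sqrt2\,\kappa).\tag{4}$$

Argyros et al. [2] and Argyros and George [1] refined this analysis by means of center-Lipschitz conditions and restricted domains. These devices help when they lead to smaller Lipschitz constants. To our knowledge, the largest possible radius for (3) has not been determined, even for $m=n$.

We determine this radius for $\kappa=0$ and for $5/7\le\kappa<1$, assuming only that $F'(x_*)$ has full rank and that $F'$ is Lipschitz on the ball in question. In the second range, (4) gives no ball at all. For $0<\kappa<5/7$ we obtain lower and upper bounds whose ratio is at least $3/4$, but not the exact value in general.

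## 2. Preliminaries

Norms are Euclidean or spectral, and $B(x_*,r)$ is the closed ball. We measure errors by

$$\rho(x)=\|x-x_*\|,\qquad s_k=\Big(\frac{\rho(x_k)^2+\rho(y_k)^2}{2}\Big)^{1/2}.$$

**Definition 1.** The function $F$ satisfies *condition* (A) on $B(x_*,r)$ if it is continuously differentiable on an open set containing this ball, $F'(x_*)$ has rank $n$, $F'(x_*)^TF(x_*)=0$, and

$$\|F'(x)-F'(y)\|\le L\|x-y\|,\qquad\|F'(x)-F'(x_*)\|\le L_0\rho(x)$$

for all $x,y\in B(x_*,r)$, where $0<L_0\le L$.

One may always take $L_0=L$. The use of a separate center constant follows [1, 2].

**Definition 2.** For $\kappa\ge0$, the *optimal radius* $R(\kappa)$ is the supremum of all $p\ge0$ with the following property. Whenever, in any dimensions, (A) holds on $B(x_*,r)$ with $\alpha\beta^2L\le\kappa$ and $\beta Lr\le p$, the method (3) is well defined and converges to $x_*$ for all $x_0,y_0\in B(x_*,r)$.

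Two numbers will describe $R(\kappa)$. The first is

$$p_0=1-\frac1{\sqrt{3+2\sqrt5}}=0.63417\ldots$$

For the second, put

$$\Psi_\kappa(p)=\max_{0\le\theta\le1}\Big[\kappa\theta+\frac p2+p\sqrt{1-\theta^2}-\sqrt{1-p^2\theta^2}\Big],\qquad0\le p\le1.\tag{5}$$

This function is continuous and strictly increasing in $p$, with $\Psi_\kappa(0)=\kappa-1$ and $\Psi_\kappa(2/3)\ge0$. For $\kappa<1$ it therefore has a unique zero $p_1(\kappa)\in(0,2/3]$, which is non-increasing in $\kappa$.

The next lemma takes the place of the usual perturbation bounds for pseudo-inverses. For $0\le\sigma\le t<1$ let

$$\mu_t(\sigma)=\sqrt{1-\sigma^2}-\sqrt{t^2-\sigma^2}=\frac{1-t^2}{\sqrt{1-\sigma^2}+\sqrt{t^2-\sigma^2}}\in[1-t,\,1].\tag{6}$$

**Lemma 1.** *Let $A\in\mathbb R^{m\times n}$ have rank $n$, let $A^T\varphi=0$, and let $J=A+E$, where $\|Eu\|\le t\|Au\|$ for all $u$ and $t<1$. Then $\|Ju\|\ge(1-t)\|Au\|$, so $J$ has rank $n$.*

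*Fix $u\ne0$ and an orthogonal projector $Q$ with $QJu=Ju$. Put $a=\|Au\|$ and $\sigma=\|(I-Q)Au\|/a$. Then $\sigma\le t$, and the unit vector $e=QAu/\|QAu\|$ satisfies*

$$QAu=a\sqrt{1-\sigma^2}\,e,\quad\|QEu\|\le a\sqrt{t^2-\sigma^2},\quad\langle e,Ju\rangle\ge a\mu_t(\sigma),\quad|\langle e,\varphi\rangle|\le\sigma\|\varphi\|.$$

*If $Q$ projects onto the line through $Ju$, then $e=Ju/\|Ju\|$. Consequently, $\|JJ^\dagger\varphi\|\le t\|\varphi\|$.*

*Proof.* The first claim is the triangle inequality. Since $(I-Q)Au=-(I-Q)Eu$ and $\|Eu\|\le ta$, the Pythagorean theorem gives $\sigma\le t$ and the first two relations. The third follows from $Ju=QAu+QEu$. The distance from $e$ to the line through $Au$ equals $\sigma$, and $\varphi$ is orthogonal to this line, which gives the fourth.

If $Q$ projects onto the line through $Ju$, then $\langle Au,Ju\rangle>0$ implies $e=Ju/\|Ju\|$. Every unit vector in the range of $J$ has this form, which proves the last claim. □

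The method (3) is unchanged if $F$ is replaced by $x\mapsto\beta^2L\,F(x_*+x/(\beta L))$ and the iterates are transformed accordingly. In the proofs we therefore use the *normalization*

$$x_*=0,\qquad\beta=L=1,\qquad A=F'(0),\qquad\varphi=F(0).$$

It multiplies distances by $\beta L$, turns the center constant into $\ell=L_0/L\le1$, and makes $\|\varphi\|$ equal to the original value of $\alpha\beta^2L$. Moreover, $\|Au\|\ge\|u\|$ for all $u$.

**Lemma 2.** *Let (A) hold in normalized form, let $x_k,z_k\in B(0,r)$, and let $\ell\|z_k\|\le t<1$. Then Lemma 1 applies to $J=F'(z_k)$. With $P=JJ^\dagger$ and $v_k=Jx_k-F(x_k)+\varphi$, we have*

$$\|z_k\|\le s_k,\qquad\|v_k\|\le s_k^2/2,\qquad\|v_k\|\le\|x_k\|\big(\|z_k\|+\|x_k\|/2\big),\tag{7}$$

$$Jx_{k+1}=P(v_k-\varphi).\tag{8}$$

*If also $x_{k+1}\in B(0,r)$, then*

$$Jy_{k+1}=P(Ex_{k+1}-g-\varphi)\quad\text{with}\quad\|g\|\le\ell\|x_{k+1}\|^2/2.\tag{9}$$

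*Proof.* We have $\|Eu\|\le\ell\|z_k\|\|u\|\le t\|Au\|$. Expanding about $z_k$, write

$$v_k=\big[F(0)-F(z_k)+Jz_k\big]-\big[F(x_k)-F(z_k)-J(x_k-z_k)\big].$$

Hence $2\|v_k\|\le\|z_k\|^2+\|x_k-z_k\|^2$. By the parallelogram law the right-hand side equals $s_k^2$, which proves the first two bounds in (7).

The remainder $G(x)=F(x)-\varphi-Ax$ satisfies $\|G(x)\|\le\ell\|x\|^2/2$ on the ball. Since $v_k=Ex_k-G(x_k)$, the third bound follows. Multiplying (3) by $J$ gives (8) and (9), with $g=G(x_{k+1})$. □

## 3. Local Convergence Analysis of Method (3)

The method evaluates $F$ at $x_k$ and $F'$ at $z_k$, so only these points need to stay in the ball. We begin with explicit error estimates.

**Theorem 1.** *Let (A) hold on $B(x_*,r)$, where $\beta L_0r<1/\sqrt2$. For $0\le s\le r$ and $t=\beta L_0s$, put*

$$q_1(s)=\frac{\alpha\beta^2L_0}{1-t^2}+\frac{\beta Ls}{2(1-t)},\qquad q_2(s)=\frac{\alpha\beta^2L_0}{\sqrt{1-2t^2}}+\frac{\beta Ls\,t}{2(1-t)^2}+\frac{t\,q_1(s)^2}{2(1-t)},$$

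*and $q=\sqrt{(q_1^2+q_2^2)/2}$. Assume that*

$$q_1(r)\le1,\qquad q(r)<1.\tag{10}$$

*Then for all $x_0,y_0\in B(x_*,r)$ the method (3) is well defined, $x_k,z_k\in B(x_*,r)$, and*

$$\rho(x_{k+1})\le q_1(s_k)s_k,\qquad\rho(y_{k+1})\le q_2(s_k)s_k,\qquad s_k\le q(s_0)^ks_0.\tag{11}$$

*If $\alpha\beta^2L_0<1$, then (10) holds for all sufficiently small $r$.*

*Proof.* The functions $q_1,q_2$ are increasing. By induction, it suffices to prove the first two estimates in (11) when $x_k$ lies in the ball and $s=s_k\le r$. We normalize, apply Lemma 2 with $t=\ell s$, and write $x=x_{k+1}$, $y=y_{k+1}$, $v=v_k$.

If $x\ne0$, then Lemma 1 with $u=x$ and $Q=P$, together with (7) and (8), gives

$$\|Ax\|\,\mu_t(\sigma)\le s^2/2+\sigma\|\varphi\|.\tag{12}$$

By the Cauchy-Schwarz inequality, $\sigma\sqrt{1-\sigma^2}+\sqrt{t^2-\sigma^2}\,\sigma\le t$. Thus (6) yields $\sigma/\mu_t(\sigma)\le t/(1-t^2)$, and

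$$\|x\|\le\frac{s^2}{2(1-t)}+\frac{t\|\varphi\|}{1-t^2}=q_1(s)s\le r.$$

To estimate $y\ne0$, define an operator $M$ on the range of $J$ by $M(Ju)=PAu$. Then $PEu=(I-M)Ju$, so (8) and (9) give

$$Jy=(I-M)Pv-(2I-M)P\varphi-Pg.\tag{13}$$

For every $u$,

$$\|(1-t^2)Au-Ju\|^2-t^2\|Ju\|^2=(1-t^2)\big(\|Eu\|^2-t^2\|Au\|^2\big)\le0.$$

In particular $\|(1-t^2)M-I\|\le t$, and the same bound holds for the adjoint $M^T$.

Let $e=Jy/\|Jy\|$ and $\nu=\langle e,Me\rangle$. Both vectors $w=Ay/\|Jy\|$ and $w=M^Te$ satisfy $\langle w,e\rangle=\nu$ and $\|(1-t^2)w-e\|\le t$. Squaring, we find that both have norm at most

$$\omega=\sqrt{(2\nu-1)/(1-t^2)}.$$

From $\nu\le\omega$ we get $(\omega-1)^2\le t^2\omega^2$, so $\omega\le1/(1-t)$. Furthermore,

$$\|(I-M^T)e\|^2\le1-2\nu+\omega^2=t^2\omega^2,$$

$$\|(2I-M^T)e\|^2\le4-4\nu+\omega^2=2-(1-2t^2)\omega^2.$$

Taking the inner product of (13) with $e$, we obtain

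$$\|y\|\le\omega\|Jy\|\le t\omega^2\frac{s^2}2+\omega\sqrt{2-(1-2t^2)\omega^2}\;t\|\varphi\|+\omega\,\frac{\ell q_1(s)^2s^2}2.$$

Since $\omega\sqrt{2-(1-2t^2)\omega^2}\le1/\sqrt{1-2t^2}$, the right-hand side is at most $q_2(s)s$. □

For zero residual, the best radius lies beyond the region in which $s_k$ decreases at every iteration. We reach it by following three iterations at a time.

**Theorem 2.** *Let (A) hold on $B(x_*,r)$ with $F(x_*)=0$ and $\beta Lr\le p_0$. Then for all $x_0,y_0\in B(x_*,r)$ the method (3) is well defined, $x_k,z_k\in B(x_*,r)$, both $\{x_k\}$ and $\{y_k\}$ converge to $x_*$, and*

$$s_{3k}\le0.97^k\,s_0.$$

*Proof.* We show that the conditions $\rho(x_0)\le r$ and $0<s_0\le r$ imply

$$\rho(x_i)\le s_0,\quad\rho(z_i)\le s_0\quad(i=1,2,3),\qquad s_3\le0.97\,s_0.\tag{14}$$

The theorem follows by repeating this statement, the case $s_0=0$ being trivial.

Replace $L$ by the constant $p_0/(\beta s_0)\ge L$ and normalize. Then $s_0=p_0\le r$. Write $a_k,b_k,c_k$ for the norms of $x_k,y_k,z_k$.

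*Estimates for one iteration.* Let $x_k,z_k$ lie in the ball, $c_k\le t<1/\sqrt2$ and $\|v_k\|\le V$. Put $\varepsilon=1-2t^2$. By (8), $\|Jx_{k+1}\|\le V$, and so

$$a_{k+1}\le V/(1-t).\tag{15}$$

Suppose that $x_{k+1}$ lies in the ball. Then (9) gives

$$b_{k+1}\le a_{k+1}(t+a_{k+1}/2)/(1-t),\tag{16}$$

and also $2Jz_{k+1}=P\big((J+E)x_{k+1}-g\big)$. By the parallelogram law,

$$\|(J+E)x_{k+1}\|^2=2\|Jx_{k+1}\|^2+2\|Ex_{k+1}\|^2-\|Ax_{k+1}\|^2\le2V^2-\varepsilon a_{k+1}^2.$$

With $S(a)=\sqrt{2V^2-\varepsilon a^2}$, it follows that

$$2(1-t)\,c_{k+1}\le S(a_{k+1})+\frac{a_{k+1}^2}2\le\frac\varepsilon2+\frac{V^2}\varepsilon.\tag{17}$$

The last step uses $a^2/2=V^2/\varepsilon-S^2/(2\varepsilon)$ and $S-S^2/(2\varepsilon)\le\varepsilon/2$.

*The points $x_1$ and $z_1$.* For $0<p<1$ put

$$\bar a=\frac{p^2}{2(1-p)},\qquad\bar c=\frac{\bar a\,(2p-1+\bar a/2)}{2(1-p)}.$$

Direct expansion gives

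$$\bar a\Big(\bar c+\frac{\bar a}2\Big)-p(1-\bar c)=\frac{p(2-p)\big[1-6(1-p)^2-11(1-p)^4\big]}{32(1-p)^4}.\tag{18}$$

This expression vanishes at $p=p_0$ and is positive for $p_0<p<1$.

Now take $k=0$, $t=p=p_0$ and $V=p^2/2$. Since $0.6341<p<0.6342$, we have

$$V<0.2012,\qquad0.1955<\varepsilon<0.1959,\qquad0.549<\bar a<0.55.$$

Hence (15) and (17) give $a_1\le\bar a<0.55$ and $c_1<0.42$.

*The point $x_2$.* On $[0,\bar a]$ consider the functions

$$\psi(a)=\frac{S(a)+a^2/2}{2(1-p)},\qquad H(a)=\frac{p-a^2/2}{p+a}.$$

We have $S(a)\ge S(\bar a)=(2p-1)\bar a$. Thus $\psi(\bar a)=\bar c$, and $\bar c=H(\bar a)$ by (18). Moreover,

$$\psi'(a)=\frac{a\,(1-\varepsilon/S(a))}{2(1-p)}\ge\frac a{\bar a}\cdot\frac{\bar a-\varepsilon/(2p-1)}{2(1-p)}\ge-\frac14,$$

$$H'(a)=-\frac12-\frac{p-p^2/2}{(p+a)^2}<-\frac12.$$

So $\psi-H$ increases to the value $0$ at $\bar a$. By (17), $c_1\le\psi(a_1)\le H(a_1)$, which means that $a_1(c_1+a_1/2)\le p(1-c_1)$. From (7), and (15) with $t=c_1$, we conclude that $a_2\le p_0$.

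*The remaining points.* By (7), $\|v_1\|\le0.55\,(0.42+0.275)<0.383$. Apply (16) and (17) with $t=0.42$, $V=0.383$ and $a_2<0.635$. This gives

$$b_2<0.81,\qquad c_2<0.475,\qquad\|v_2\|\le(a_2^2+b_2^2)/4<0.265.$$

Next, (15) and (16) with $t=0.475$ and $V=0.265$ give $a_3<0.505$ and $b_3<0.7$. Hence $c_3\le s_3<0.611<0.97\,p_0$, and (14) is proved. □

The order $1+\sqrt2$, known from [8, 11], carries over to the larger ball.

**Corollary 1.** *Under the assumptions of Theorem 2, $s_{k+1}=O(s_k^2)$. If, in addition, $F''$ exists and is Lipschitz near $x_*$, then the R-order of convergence is at least $1+\sqrt2$.*

*Proof.* For large $k$ Theorem 1 applies, with $q(s)=O(s)$. For the second claim we follow [8]. By (7), (15) and (16), for large $k$ we have $a_{k+1}\le a_k$ and $b_k\le a_k$. Hence $c_k\le a_k$ and $b_k=O(a_ka_{k-1})$. The midpoint rule gives

$$\|v_k\|\le\|F'(z_k)-F'(x_k/2)\|\,a_k+O(a_k^3)=O(a_kb_k+a_k^3).$$

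Thus $a_{k+1}=O(a_k^2a_{k-1})$, and the R-order is at least the positive root of $\lambda^2=2\lambda+1$. □

We turn to the estimate that is sharp for large residuals. Its proof shows that $y_{k+1}$ can be far from $x_*$ only if $x_{k+1}$ is correspondingly close.

**Theorem 3.** *Let (A) hold on $B(x_*,r)$ with $\alpha\beta^2L\le\kappa<1$, and let*

$$\beta Lr<p_1(\kappa),\qquad\beta Lr\le1/3.$$

*Then for all $x_0,y_0\in B(x_*,r)$ the method (3) is well defined, $x_k,z_k\in B(x_*,r)$, and $s_{k+1}<s_k$ whenever $s_k>0$. Both $\{x_k\}$ and $\{y_k\}$ converge to $x_*$.*

*Proof.* We normalize and suppose that $\|x_k\|\le r$ and $0<s=s_k\le r$. Apply Lemma 2 with $t=s$, and write $x=x_{k+1}$, $y=y_{k+1}$, $v=v_k$, $a=\|Ax\|$, $b=\|Ay\|$. With $\sigma=s\theta$, the inequality $\Psi_\kappa(s)<0$ becomes

$$s^2/2+\kappa\sigma<s\,\mu_s(\sigma),\qquad0\le\sigma\le s.\tag{19}$$

By (12) and (19), $a<s$. Thus (9) holds with $\|g\|\le a^2/2$.

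We claim that $a^2+b^2<2s^2$. Suppose not, and put $\lambda=a/s<1$ and $\Lambda=\sqrt{2-\lambda^2}>1$, so that $b\ge\Lambda s$. Let

$$\xi=PEx,\qquad\eta=\langle Jy,\xi\rangle/\|Jy\|.$$

We derive incompatible lower and upper bounds for $\eta$.

*Lower bound.* Apply Lemma 1 to $y$ and the line through $Jy$. Let $\sigma'$ be the resulting parameter and $\mu'=\mu_s(\sigma')$. By (9) and (19),

$$b\mu'\le\|Jy\|\le\eta+a^2/2+\kappa\sigma'\le\eta-(s^2-a^2)/2+s\mu'.$$

Here $\mu'\ge1-s$ and $(s^2-a^2)/2=s^2(\Lambda^2-1)/2\ge s^2(\Lambda-1)$. Therefore

$$\eta\ge s(\Lambda-1)=(s-a)\,\frac{1+\lambda}{1+\Lambda}>0.\tag{20}$$

In particular, $x\ne0$.

*Upper bound.* Apply Lemma 1 to $x$ with $Q=P$, obtaining $\sigma$ and $e$. Put $C=\sqrt{1-\sigma^2}$, $\tau=\sqrt{s^2-\sigma^2}$ and $\mu=C-\tau$. Then

$$P(v-\varphi)=Jx=aCe+\xi,\qquad\eta\le\|\xi\|\le a\tau.$$

Taking the inner product with $e$ and using (19), we get

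$$\langle e,\xi\rangle\le s\mu-aC=(s-a)\mu-a\tau.$$

Eliminating $P\varphi$ from (9) gives

$$Jy=aCe+2\xi-P(v+g),\qquad\|v+g\|\le\frac{s^2+a^2}2=as+\frac{(s-a)^2}2.$$

Consequently,

$$\eta\|Jy\|=\langle Jy,\xi\rangle\le a(s-a)\Big[C\mu+\frac{\tau(s-a)}2\Big]-a^2\tau\,(C-2\tau-s).$$

Now $C-2\tau-s\ge\mu-2s\ge1-3s\ge0$ and $a\tau\ge\eta$. Also $C\le1$ and $\tau\le s\le1/3$. Hence

$$\eta\Big(\frac{\|Jy\|}a+\mu-2s\Big)\le(s-a)\Big(\mu+\frac{1-\lambda}{18}\Big).\tag{21}$$

*Contradiction.* We have $\|Jy\|\ge(1-s)b\ge2\Lambda s/3$ and $2s\le2/3$. So (20) and (21) imply

$$\mu+\frac{2(\Lambda-\lambda)}{3\lambda}\le\frac{1+\Lambda}{1+\lambda}\Big(\mu+\frac{1-\lambda}{18}\Big)\le\mu+\frac{\Lambda-\lambda}{1+\lambda}+\frac{(1+\sqrt2)(\Lambda-\lambda)}{18}.$$

Cancelling $\mu$ and dividing by $\Lambda-\lambda>0$, we obtain

$$\frac{2-\lambda}{3\lambda(1+\lambda)}\le\frac{1+\sqrt2}{18}<\frac16.$$

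For $0<\lambda<1$ the left-hand side exceeds $1/6$. This contradiction proves the claim, and hence $s_{k+1}<s_k$.

One iteration of (3) is thus a continuous map of the compact set

$$\{(x,y):\ \|x\|\le r,\ \|x\|^2+\|y\|^2\le2r^2\}$$

into itself. It fixes the origin and strictly decreases $\|x\|^2+\|y\|^2$ elsewhere. At a limit point of $(x_k,y_k)$ and at its image, this quantity has the same value $2\lim s_k^2$. Hence every limit point is the origin. □

**Theorem 4. (The optimality of the radii)** *For $0\le\kappa<1$,*

$$\min\{p_1(\kappa),1/3\}\le R(\kappa)\le\min\{p_1(\kappa),p_0\}.\tag{22}$$

*Moreover,*

$$R(0)=p_0,\qquad R(\kappa)=p_1(\kappa)\ \text{ for }\ 5/7\le\kappa<1,\qquad R(\kappa)=0\ \text{ for }\ \kappa\ge1.$$

*Proof.* Theorem 3 gives the lower bound in (22), and Theorem 2 gives $R(0)\ge p_0$.

To show that $R(\kappa)\le p$, it suffices to find a smooth normalized problem on $B(0,p)$, with $\|\varphi\|\le\kappa$, for which some $x_j$ lies outside the ball while all earlier $x_i,z_i$ lie in it. Indeed, we can then alter $F$ smoothly, outside the ball, so that $F(x)=A(x-x_j)$ near $x_j$. Condition (A) is preserved, and $x_k=y_k=x_j\ne0$ for all $k\ge j$.

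*The bound $p_0$.* Let $F(x)=x-x^2/2$ on $\mathbb R$, and let $x_0=y_0=p$ be slightly larger than $p_0$. Then

$$x_1=-\bar a,\qquad z_1=\bar c,\qquad x_2=\frac{\bar a(\bar c+\bar a/2)}{1-\bar c}.$$

The points $x_1,z_1$ lie in the ball, and $x_2>p$ by (18). Thus $R(\kappa)\le R(0)\le p_0$.

*The bound $p_1(\kappa)$.* Let $\kappa\ge0$ and $p\in(0,1)$ satisfy $\Psi_\kappa(p)>0$. Then there is $\sigma\in[0,p]$ with $p^2/2+\kappa\sigma>p\mu$, where $\mu=\mu_p(\sigma)$. Put $\gamma=\arcsin\sigma$ and $w=\mu\exp(-i\gamma)$. We have

$$|w-1|^2=(\mu-\cos\gamma)^2+\sigma^2=p^2.$$

Hence $x_0=p^2\exp(-i\gamma)/(w-1)$ has modulus $p$, and $\zeta=(w-1)/x_0$ has modulus $1$.

Identify $\mathbb R^2$ with $\mathbb C$, and for $K\ge1$ define $F:\mathbb C\to\mathbb C\times\mathbb R$ by

$$F(x)=\big(i\kappa+\operatorname{Re}x+\zeta x^2/2,\ \ K\operatorname{Im}x\big).$$

Condition (A) holds with $x_*=0$, $\beta=L=1$ and $\alpha=\kappa$. Take $y_0=x_0$. By (8), $x_1$ minimizes

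$$|\operatorname{Re}h+(w-1)h-d|^2+K^2(\operatorname{Im}h)^2,\qquad d=\tfrac12p^2\exp(-i\gamma)-i\kappa,$$

over $h\in\mathbb C$.

Since $\|Jx_1\|\le|d|$, the point $x_1$ stays bounded and $\operatorname{Im}x_1\to0$ as $K\to\infty$. Every limit point therefore minimizes $|wh-d|$ over real $h$, and so

$$x_1\to\frac{\operatorname{Re}(\bar wd)}{|w|^2}=\frac{p^2/2+\kappa\sigma}{\mu}>p.$$

For large $K$ the point $x_1$ lies outside the ball. This proves $R(\kappa)\le p_1(\kappa)$ for $\kappa<1$. For $\kappa\ge1$ we have $\Psi_\kappa(p)>0$ for all $p\in(0,1)$, so $R(\kappa)=0$.

Finally, the choice $\theta=3/\sqrt{10}$ in (5) gives

$$\Psi_\kappa(1/3)\ge\theta\Big(\kappa-\frac89+\frac{\sqrt{10}}{18}\Big)>0\qquad\text{for }\kappa\ge\frac57.$$

Hence $p_1(\kappa)<1/3$ for $5/7\le\kappa<1$, and the two sides of (22) coincide. □

**Remark 1.** Both examples are quadratic on the ball, and their best constants are $L_0=L=1$ on every ball about $x_*$. Thus an additional Lipschitz condition on $F''$ would not enlarge the exact radii of Theorem 4. For $\kappa<1$ and $p$ close to the respective bound, $x_*$ is the unique minimizer of $f$ on the ball. Indeed, $p_1(\kappa)\le2(1-\kappa)$, and

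$$\|F(x)\|\ge\sqrt{\alpha^2+\|x\|^2}-\|x\|^2/2>\alpha\qquad\text{for }0<\|x\|^2<4(1-\alpha).$$

**Remark 2.** Theorem 4 concerns assumptions made on the ball of initial points. For zero residual, even a Lipschitz condition on all of $\mathbb R^n$ could raise $p_0$ at most to $2/3$. For $F(x)=x-x^2/2$ and $x_0=y_0=2/3$, the method gives $x_2=2$, which is the other zero of $F$.

## 4. Applications

We apply the results to the setting of [8], which uses averages in the spirit of Wang [10]. Theorem 1 of [8] assumes that $x_*$ solves (1), that $F'(x_*)$ has full rank, and that

$$\|F'(x)-F'(y)\|\le\int_0^{\|x-y\|}\mathcal L(u)\,du,\qquad\|F''(x)-F''(y)\|\le\int_0^{\|x-y\|}\mathcal N(u)\,du\tag{23}$$

on a ball about $x_*$, with positive non-decreasing $\mathcal L$ and $\mathcal N$. Its radius $r>0$ solves

$$\frac\beta8\int_0^r\mathcal N(u)(r-u)^2du+\beta r\Big(\int_0^{3r/2}\mathcal L(u)\,du+\int_0^r\mathcal L(u)\,du\Big)+\sqrt2\alpha\beta^2\int_0^r\mathcal L(u)\,du=r.\tag{24}$$

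**Corollary 2.** *Theorems 1–3 remain valid, with $L=\mathcal L(0+)$, if the Lipschitz condition in (A) is replaced by the first inequality in (23). With this $L$, every positive solution of (24) satisfies (4).*

*Proof.* Divide the segment $[x,y]$ into $j$ equal parts and apply (23) to each part. This gives

$$\|F'(x)-F'(y)\|\le\|x-y\|\,\mathcal L(\|x-y\|/j).$$

Letting $j\to\infty$ shows that $F'$ is Lipschitz with constant $\mathcal L(0+)$. Since $\mathcal L(u)\ge L$ for $u>0$ and $\mathcal N>0$, equation (24) implies $\frac52\beta Lr+\sqrt2\alpha\beta^2L<1$. □

The monotone convergence obtained in [8] also holds under a weaker criterion, which includes the center constant.

**Corollary 3.** *Let (A) hold on $B(x_*,r)$, and let*

$$\tfrac32\beta Lr+\beta L_0r+\alpha\beta^2L_0<1,\tag{25}$$

*which is the case under (4). Then $\hat q=\max\{q_1(r),q_2(r)\}<1$, and for all $x_0,y_0\in B(x_*,r)$,*

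$$\max\{\rho(x_{k+1}),\rho(y_{k+1})\}\le\hat q\,\max\{\rho(x_k),\rho(y_k)\}.$$

*Proof.* By (25), $t=\beta L_0r<2/5$, so $\sqrt{1-2t^2}\ge1-t$. At $s=r$ we therefore have

$$q_1\le\frac{\alpha\beta^2L_0+\beta Lr/2}{1-t}<1,\qquad q_2\le\frac{\alpha\beta^2L_0+tq_1+tq_1^2/2}{1-t}\le\frac{\alpha\beta^2L_0+3t/2}{1-t}<1.$$

The claim follows from (11). □

## 5. Numerical Results

Table 1 compares our bounds with (4). Its entries come from explicit formulas.

- The lower bound $p_-$ is a value of $\beta Lr$ for which (10) holds with $L_0=L$. In each row with $\kappa>0$ we have $q_1<0.93$, and the listed value of $q_1^2+q_2^2$ is below $2$.
- The upper bound $p_+$ satisfies $0.8\kappa+1.1p_+>\sqrt{1-0.64p_+^2}$. Taking $\theta=4/5$ in (5) then gives $p_1(\kappa)<p_+$.
- The row $\kappa=0$ comes from $R(0)=p_0$.

**Tabl. 1.** Bounds $p_-\le R(\kappa)\le p_+$ and the right-hand side of (4)

| $\kappa$ | Bound (4) | $p_-$ | $p_+$ | $q_1^2+q_2^2$ at $p_-$ |
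|---|---|---|---|---|
| 0 | 0.400 | 0.634 | 0.635 | – |
| 0.25 | 0.259 | 0.49 | 0.62 | 1.916 |
| 0.30 | 0.230 | 0.47 | 0.59 | 1.894 |
| 0.35 | 0.202 | 0.45 | 0.56 | 1.891 |
| 0.40 | 0.174 | 0.43 | 0.54 | 1.904 |
| 0.45 | 0.145 | 0.41 | 0.51 | 1.930 |
| 0.50 | 0.117 | 0.39 | 0.48 | 1.968 |
| 0.56 | 0.083 | 0.36 | 4/9 | 1.956 |

**Corollary 4.** *For all $0\le\kappa<1$,*

$$\tfrac34\min\{p_0,p_1(\kappa)\}\le R(\kappa)\le\min\{p_0,p_1(\kappa)\}.$$

*Proof.* The upper bound is part of (22). Both $R$ and $p_1$ are non-increasing, and in each row $p_+\ge\min\{p_0,p_1(\kappa)\}$. Each $p_-$ is at least $3/4$ of the value $p_+$ in the preceding row. This proves the lower bound for $\kappa\le0.56$. For $\kappa\ge0.56$ we have $p_1(\kappa)<4/9$, so (22) gives $R(\kappa)\ge\min\{p_1(\kappa),1/3\}\ge\frac34p_1(\kappa)$. □

## 6. Conclusions

For problems whose Jacobian has full rank at the solution and is Lipschitz on the ball of initial points, the optimal zero-residual radius of the method (3) is $p_0/(\beta L)$. This is more than $1.58$ times the radius of [8], and about $95\%$ of the optimal radius $2/(3\beta L)$ of the Gauss-Newton method. A condition on $F''$ is used only for the order $1+\sqrt2$.

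For nonzero residual, the restriction $\sqrt2\kappa<1$ is replaced by the sharp condition $\kappa<1$, and the optimal radius equals $p_1(\kappa)/(\beta L)$ for $5/7\le\kappa<1$. For $0<\kappa<5/7$ it is determined within a factor $4/3$. Finding its exact value throughout that range remains open.
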